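# Validating Self-Reports with Dependent Errors: An Experimental Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu (2021) identifies a causal model with $K$ unobserved types from two self-reports with conditionally independent errors, and suggests validating the surveys against a randomized experiment. This paper asks what the experiment can establish when the errors are dependent. If the reports share a persistent error, agreement on average effects can conceal spurious heterogeneity. Agreement on the outcome distribution in one arm, however, rules out residual confounding in that arm under a completeness condition and a ranking condition. The experiment can also repair surveys that fail the comparison. Suppose that $K$ is known, the treatment has $m$ levels, and the outcome has $n\ge K$ values. Let each report satisfy its own exclusion restriction and have invertible misclassification matrices, with unrestricted dependence between the errors. Then the surveys and the experimental outcome distributions globally identify almost every causal model if $m(n+1)>K(m+n)$. If the inequality is strictly reversed and reporting probabilities are positive, almost every model is one of a continuum that fit the data.

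## 1 Introduction

Consider a treatment $X$, an outcome $Y$, and an unobserved type $U$ that affects both. The distribution $f_{Y,X,U}$ gives the type-specific effects

$$CE(u)=E(Y\mid X=x_1,U=u)-E(Y\mid X=x_0,U=u),$$

as well as their averages over the population (ATE) and over the treated (ATET). Hu (2021) shows that two surveys can identify this distribution when $U$ has $K$ values. The first report, $Z$, may depend on the treatment. The second, $W$, may depend on the outcome. Their errors must be conditionally independent. Hu suggests checking the surveys by comparing the implied ATE and ATET with those from a randomized study, and then using the validated surveys to learn the whole model.

The same person answers both surveys, so the errors may well be dependent. Someone who overstates her ability once is likely to do so again. The experiment, meanwhile, reports only population totals. Why should agreement on totals say anything about types? And if the totals disagree, can the model still be recovered?

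I study these questions for an experiment that reveals only the outcome distribution in each arm. No experimental subject is surveyed. There are three findings.

- **Validation.** Suppose both reports are based on one misrepresented type. The ATE and ATET can then match exactly while every reported type-specific effect is spurious. Under a completeness condition and a ranking condition, such cancellation is impossible for the whole outcome distribution. With a binary treatment, one arm is enough (Theorem 1).

- **Repair of a shared error.** Suppose also that the misrepresentation does not affect the treatment, that $K$ is known, and that $n\ge K$. Under a rank condition, the experiment identifies the strength of the remaining confounding (Theorem 2). It identifies almost every causal model exactly when $m>K$ or $m=K=2$ (Theorem 3).

- **Repair of unrestricted dependence.** Keep only one exclusion restriction for each report and invertibility of its misclassification matrices. With $K$ known and $n\ge K$, almost every model is identified if $m(n+1)>K(m+n)$. This threshold is sharp apart from the case of equality (Theorem 4).

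Identification of a latent distribution from error-ridden measurements usually rests on their conditional independence; see Hu (2008), Hu and Shum (2012), Deaner (2023) and Saha et al. (2026). So does the two-proxy approach of Miao et al. (2018). Guo et al. (2025) compare the two approaches. With a single proxy, Kuroki and Pearl (2014) take the error mechanism as known; see also Vollmer et al. (2026). Here the errors are dependent and their mechanism is unknown.

Comparisons of observational and experimental estimates are familiar from LaLonde (1986). De Bartolomeis et al. (2024) use them to bound the strength of confounding from below. The closest work is Ghassami et al. (2022) and Imbens et al. (2025), who combine an experiment with proxies to identify average long-term effects through bridge functions. Equation (3) below is a bridge equation of that kind. To my knowledge, what is new is to use it to recover the error mechanism and the latent causal model, and to determine how many arms this takes.

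Section 2 studies validation, Section 3 identifies the model under a shared error, and Section 4 allows unrestricted dependence. Section 5 concludes, and the Appendix contains the proofs.

## 2 A Validation Approach

Let $X$, $Y$ and $U$ take $m\ge2$, $n\ge2$ and $K\ge2$ values, with $K$ known. Define vectors in $\mathbb R^K$ by

$$c_{xy}=\big(f_{Y,X,U}(y,x,u)\big)_u,\qquad e_x=\sum_y c_{xy},\qquad \pi=\sum_x e_x .$$

We call $c=(c_{xy})$ the *causal model*, and require every entry of every $e_x$ to be positive. Let $C_x$ be the $K\times n$ matrix with columns $c_{xy}$, and let $p_x(u)=\Pr(X=x\mid U=u)$. Division of vectors is entrywise, $\mathbf 1$ is the vector of ones, and $\delta_u$ is the $u$th unit vector.

Identification always means uniqueness up to a relabeling of $U$. "Almost every" refers to Lebesgue measure and restricts only the true model, never its competitors.

**Assumption 1** (Experiment) *For each arm $x$, we observe the distribution $r_x(y)=E[f_{Y|X,U}(y\mid x,U)]$. Equivalently, we observe*

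$$r_x=C_x^T(\pi/e_x).\tag{1}$$

A simple source of dependence is that a respondent of type $U$ presents herself as type $V$ in both surveys.

**Assumption 2** (Shared error) *The variables $V,Z,W$ take values in $\{1,\dots,K\}$, $f_{X,V}>0$, and*

*(i) $f_{W|Y,X,Z,V,U}=f_{W|Y,V}$, $\;f_{Z|Y,X,V,U}=f_{Z|X,V}$, and $f_{Y|X,V,U}=f_{Y|X,U}$;*

*(ii) $f_{X|V,U}=f_{X|U}$.*

Part (ii) says that the respondent acts on her true type. Validation will need only a weaker condition.

Under part (i), Hu's conditional independence assumption holds exactly, with $V$ in place of $U$. No test based on the surveys alone can therefore detect the shared error. We maintain Hu's rank conditions in the following form.

**Assumption 3** (Informative surveys) *Every matrix $[f_{W,Y,Z,X}(w,y,z,x)]_{w,z}$ is invertible. For each $y$ there are $x,\bar x,\bar y$ such that the odds ratios*

$$\frac{f_{Y|X,V}(y\mid x,v)\,f_{Y|X,V}(\bar y\mid \bar x,v)}{f_{Y|X,V}(y\mid \bar x,v)\,f_{Y|X,V}(\bar y\mid x,v)},\qquad v=1,\dots,K,$$

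*are distinct.*

By Theorem 1 of Hu (2021), without its ordering normalization, Assumptions 2(i) and 3 imply that $f_{W,Y,Z,X}$ determines $f_{Y,X,V}$ up to a relabeling of $V$. A researcher who mistakes $V$ for $U$ predicts the experimental result

$$\hat r_x(y)=\sum_v f_{Y|X,V}(y\mid x,v)f_V(v).$$

She also takes $f_{Y|X=x,V}$ to be the outcome distribution that treatment $x$ would produce in each group. The correct distribution is

$$f_{Y(x)|V}(y\mid v)=E[f_{Y|X,U}(y\mid x,U)\mid V=v].$$

**Example.** Let $X$ and $Y$ be binary, and let four types be equally likely. Their treatment probabilities are $(\frac14,\frac34,\frac14,\frac34)$. Their success probabilities are $(0.1,0.6,0.9,0.4)$ under either treatment, so $CE\equiv0$. With probability $\frac14$, a respondent presents herself as the other member of her pair, $\{1,2\}$ or $\{3,4\}$. Let $Z=W=V$. Bayes' rule gives:

| $v$ | 1 | 2 | 3 | 4 |
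|---|---|---|---|---|
| Mean outcome, untreated | 0.15 | 0.35 | 0.85 | 0.65 |
| Mean outcome, treated | 0.35 | 0.55 | 0.65 | 0.45 |
| Share treated | 3/8 | 5/8 | 3/8 | 5/8 |

Assumptions 2 and 3 hold. The implied ATE and ATET are both zero, as in the experiment. Yet the validated surveys say that treatment raises the success rate by 20 points for half the population and lowers it by 20 points for the rest.

Two conditions on a single arm $x$ exclude such cancellation. In them and in Theorem 1, $U$ and $Y$ need not be discrete.

**Assumption 4** *(i) (Completeness) If $h$ is bounded and $E[h(U)\Pr(Y\in\cdot\mid X=x,U)]$ is the zero measure, then $h(U)=0$ almost surely.*

*(ii) (Common ranking) $\Pr(X=x\mid U,V)=\varphi(s(U),V)$ for some bounded real function $s$ and some $\varphi$ that is nondecreasing in its first argument.*

With $K$ types, part (i) says that their outcome distributions are linearly independent. It holds if the identified matrix $[f_{Y,X,V}(y,x,v)]_{v,y}$ has rank $K$. Part (ii) follows from Assumption 2(ii), with $s=p_x$. It also allows $V$ to be a mistaken self-image that affects the choice of treatment. Write $\bar p_x(v)=\Pr(X=x\mid V=v)$.

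**Theorem 1** *Suppose that Assumptions 1 and 2(i) hold, and that Assumption 4 holds for arm $x$. Then $\hat r_x=r_x$ if and only if $\Pr(X=x\mid U,V)=\bar p_x(V)$ almost surely. In that case:*

*(a) $f_{Y|X=x,V}=f_{Y(x)|V}$. If the treatment is binary, this also holds for the other arm.*

*(b) If Assumption 2(ii) holds, $U$ has $K$ values, and the numbers $\bar p_x(v)$ are distinct, then $V$ is a relabeling of $U$.*

The argument uses a covariance inequality, as do results that sign confounding bias under monotonicity (VanderWeele, 2008; Ogburn and VanderWeele, 2013). Completeness takes the place of their monotonicity of the outcome.

Neither part of Assumption 4 can be dropped. The example satisfies (ii) but not (i). For (ii), take two types whose order by $\Pr(X=x\mid U,V)$ is strictly reversed between two values of $V$. Holding $f_{U|V}$ fixed, we can choose $f_V$ so that the two distortions of the type distribution offset each other. Then $\hat r_x=r_x$ for every outcome model.

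## 3 Nonparametric Identification

Now suppose that the comparison may fail. Let $G=[f_{V|U}(v\mid u)]_{v,u}$. Under Assumptions 2 and 3, the surveys identify

$$\bar C_x=GC_x,\qquad \bar e_x=Ge_x,\qquad \bar\pi=G\pi.\tag{2}$$

They contain no further information about $(c,G)$. This section uses only (1) and (2), so it applies equally to a single observed proxy $V$.

**Assumption 5** (Outcome rank) *Every $\bar C_x$ has rank $K$.*

Then $G$ is invertible and $C_x$ has rank $K$. By (1), the observable system $\bar C_x^T\rho_x=r_x$ has a unique solution $\rho_x$, and it satisfies

$$G^T\rho_x=\pi/e_x,\qquad\text{that is,}\qquad E[\rho_x(V)\mid U]=1/p_x(U).\tag{3}$$

Thus $\rho_x$ is a treatment bridge function in the sense of Cui et al. (2024).

The surveys measure $e_x$ through $G$, while the experiment measures its reciprocal through $G^{-T}$. Taking reciprocals does not commute with mixing, and this is the source of identification. To exploit it, define the observable objects

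$$\Delta_x=E[\rho_x(V)]-E[1/\bar p_x(V)],$$

$$\mathcal N=\{N\in\mathbb R^{K\times K}:\ \rho_x^TN\bar e_x=\mathbf 1^TN\bar\pi\ \text{ for all }x\}.$$

For any diagonal $D$, equations (2) and (3) give

$$\rho_x^T(GDG^{-1})\bar e_x=(\pi/e_x)^TDe_x=\mathbf 1^TD\pi=\mathbf 1^T(GDG^{-1})\bar\pi.\tag{4}$$

Hence $\mathcal N$ contains every matrix that has the columns of $G$ as eigenvectors. Write $\chi^2(a\,\|\,b)=\sum_i(a_i-b_i)^2/b_i$.

**Theorem 2** *Suppose that Assumptions 1, 2, 3 and 5 hold.*

*(a) For every arm, $\Delta_x=E[1/p_x(U)]-E[1/\bar p_x(V)]\ge0$, and*

$$\sum_v\frac{f_V(v)}{\bar p_x(v)}\;\chi^2\big(f_{Y(x)|V=v}\,\big\|\,f_{Y|X=x,V=v}\big)\le\Delta_x .\tag{5}$$

*(b) If $\dim\mathcal N=K$, then $G$ and $c$ are identified. The columns of $G$ are the eigenvectors, scaled to sum to one, of any element of $\mathcal N$ with distinct eigenvalues.*

The difference in part (a) is the increase in the second moment of the inverse probability weight when $U$ replaces $V$. Chernozhukov et al. (2022) use this quantity, suitably normalized, as a sensitivity parameter. Here it is point identified, even with a binary treatment and many types. Inequality (5) then bounds the bias in every group at once.

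The smallest case needs only the two numbers that Hu proposes to compare. For $X\in\{0,1\}$, they give the experimental means $E[Y(0)]=E[Y]-\Pr(X=1)\,ATET$ and $E[Y(1)]=E[Y(0)]+ATE$.

**Corollary 1** *Let $m=K=2$, and let Assumptions 2 and 3 hold. Suppose that $X$ and $V$ are dependent and that $E[Y\mid X=x,V]$ is nonconstant for both $x$. Then the surveys, the ATE and the ATET identify $c$. Specifically, solve*

$$E[\rho_x(V)1\{X=x\}]=1,\qquad E[\rho_x(V)1\{X=x\}Y]=E[Y(x)]$$

*for $\rho_x$. The two probabilities $\Pr(V=1\mid U=u)$ are the roots $g$ of*

$$\big[g\rho_0(1)+(1-g)\rho_0(2)-1\big]\big[g\rho_1(1)+(1-g)\rho_1(2)-1\big]=1.\tag{6}$$

In general, the construction in Theorem 2(b) needs at least $K(K-1)$ arms. Identification itself needs fewer.

**Theorem 3** *Suppose that Assumptions 1, 2 and 3 hold and that $n\ge K$.*

*(a) If $m>K$ or $m=K=2$, then $c$ is identified for almost every $c$ and every invertible $G$.*

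*(b) If $m=K\ge3$, then finitely many causal models fit the data for almost every $c$ and every invertible $G$. Identification fails on a nonempty open set of pairs $(c,G)$.*

*(c) If $m<K$, then a continuum of causal models fit the data for almost every $(c,G)$.*

## 4 An Alternative Reporting Model

The errors need not be linked through a single presented type. We now replace Assumptions 2 and 3 by one restriction on each report.

**Assumption 6** (Separate exclusion restrictions) *The reports take values in $\{1,\dots,K\}$, and*

$$f_{Z|Y,X,U}=f_{Z|X,U},\qquad f_{W|Y,X,U}=f_{W|Y,U}.$$

The joint distribution of $(Z,W)$ given $(Y,X,U)$ is otherwise unrestricted. For instance, both reports may depend on a response style of any dimension that is independent of $(X,Y)$ given $U$.

Let $B_x=[f_{Z|X,U}(z\mid x,u)]_{z,u}$ and $A_y=[f_{W|Y,U}(w\mid y,u)]_{w,u}$. The two surveys reveal $B_xc_{xy}$ and $A_yc_{xy}$. Let $C^y$ be the $K\times m$ matrix with columns $c_{xy}$. If $B_x$ and $A_y$ are invertible, we learn the row space $R_x\subseteq\mathbb R^n$ of $C_x$ and the row space $L_y\subseteq\mathbb R^m$ of $C^y$. The treatment-by-outcome table of each type must then lie in

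$$\mathcal S=\{m\times n\text{ tables whose row }x\text{ lies in }R_x\text{ and whose column }y\text{ lies in }L_y,\text{ for all }x,y\}.$$

The $K$ tables add up to $f_{X,Y}$, which leaves $(K-1)\dim\mathcal S$ unknowns. Each experimental arm supplies at most $K-1$ equations. This suggests comparing $m$ with

$$d=\max\{K,\ K(m+n)-mn\},$$

the expected dimension of $\mathcal S$ when $m,n\ge K$. The next theorem shows that the count is correct, and that one spare arm gives global uniqueness.

**Theorem 4** *Suppose that Assumptions 1 and 6 hold and that $n\ge K$. The following statements hold for almost every causal model $c$.*

*(a) If $m>d$ and all $B_x,A_y$ are invertible, then $f_{Z,X,Y}$, $f_{X,Y,W}$ and $(r_x)$ identify $c$.*

*(b) If $m=d$ and all $B_x,A_y$ are invertible, then finitely many causal models fit these distributions.*

*(c) If $m<d$ and $f_{Z,W|Y,X,U}>0$, then a continuum of causal models fit $f_{W,Y,Z,X}$ and $(r_x)$. If $f_{Z,W|Y,X,U}>0$ and the experiment is not observed, there is such a continuum for every $m$.*

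*Suppose instead that the experimental population has an unknown type distribution $\omega$, so that $r_x=C_x^T(\omega/e_x)$. Then the same statements hold for almost every $(c,\omega)$, with $d+1$ in place of $d$.*

The condition $m>d$ is equivalent to

$$m(n+1)>K(m+n).$$

In particular, when the outcome has at least $K^2$ values, $K+1$ arms are necessary and sufficient. An unrepresentative experiment costs one more arm. Part (a) never uses the joint distribution of $Z$ and $W$, so the two surveys may be given to different random samples.

The threshold has a combinatorial explanation. Join every treatment level to every outcome value, and to one further vertex that stands for the experiment. This graph has $m(n+1)$ edges, and each of its spanning trees has $m+n$. The proof assigns a separate spanning tree to each type.

## 5 Summary

An experiment that never measures the unobserved type can still be informative about it. Under a shared reporting error, matching average effects does not validate the surveys, whereas matching an outcome distribution rules out residual confounding in that arm under Assumption 4. With enough arms and outcome values, the experiment generically replaces the conditional independence of the two reports.

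The results concern population distributions, and those on repair take $K$ as known and $n\ge K$. I have not determined when the finite set in Theorem 4(b) consists of a single model. Estimation, and a linear-algebra construction that works with only $K+1$ arms, remain open.

## 6 Appendix

**Proof of Theorem 1:** Put $P=\Pr(X=x\mid U,V)$ and $\Lambda(U)=E[P/\bar p_x(V)\mid U]$. The function $\Lambda$ is bounded. Since $Y$ is independent of $V$ given $(X,U)$,

$$\hat r_x(\cdot)=E\left[\frac{1\{X=x,\,Y\in\cdot\}}{\bar p_x(V)}\right]=E\big[\Lambda(U)\Pr(Y\in\cdot\mid X=x,U)\big].$$

If $P=\bar p_x(V)$, then $\Lambda=1$ and $\hat r_x=r_x$.

Conversely, if $\hat r_x=r_x$, completeness gives $\Lambda=1$. Because $E[P\mid V]=\bar p_x(V)$,

$$0=E[(\Lambda(U)-1)s(U)]=E\left[\frac{\operatorname{Cov}(P,s(U)\mid V)}{\bar p_x(V)}\right].$$

Let $U'$ be an independent copy of $U$ given $V$, and put $P'=\varphi(s(U'),V)$. The covariance equals $\frac12E[(P-P')(s(U)-s(U'))\mid V]$. The integrand is nonnegative, and it is positive whenever $P\ne P'$. Hence $P=P'$ almost surely, and so $P=\bar p_x(V)$.

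Given $V$, conditioning on $X=x$ therefore leaves the distribution of $U$ unchanged. For a binary treatment, the same is true of the complementary event. This proves (a).

In (b), we have $p_x(U)=\bar p_x(V)$, so $V$ is a function of $U$. This function maps $K$ values onto $K$ values and is therefore a bijection. Q.E.D.

**Proof of Theorem 2:** Taking expectations in (3) gives the formula for $\Delta_x$. By Bayes' rule, $f_{U|X,V}(u\mid x,v)=f_{U|V}(u\mid v)p_x(u)/\bar p_x(v)$. Hence

$$\chi^2\big(f_{U|V=v}\,\big\|\,f_{U|X=x,V=v}\big)=\bar p_x(v)\,E[1/p_x(U)\mid V=v]-1 .$$

Multiplying by $f_V(v)/\bar p_x(v)$ and summing over $v$ gives $\Delta_x$, which is thus nonnegative. The two outcome distributions in (5) are the images of these two type distributions under the same kernel $f_{Y|X=x,U}$. By the Cauchy–Schwarz inequality, applying a kernel cannot increase $\chi^2$. This proves (a).

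If $\dim\mathcal N=K$, then (4) shows that $\mathcal N=\{GDG^{-1}:D\text{ diagonal}\}$ in every model that fits the data. This determines the columns of $G$ up to order, and then $C_x=G^{-1}\bar C_x$. Q.E.D.

**Proof of Corollary 1:** Let $F_x$ be the $2\times2$ matrix with columns $(1,E[Y\mid X=x,U=u])^T$. The equations for $\rho_x$ read

$$F_x\operatorname{diag}(e_x)G^T\rho_x=F_x\pi.$$

Their coefficient matrix is invertible because $E[Y\mid X=x,V]$ is nonconstant. Hence $F_x$ and $G$ are invertible, and (3) holds.

Since $(1/p_0-1)(1/p_1-1)=1$, the two distinct numbers $\Pr(V=1\mid U=u)$ solve (6). Dependence of $X$ and $V$ makes both $p_x$, and therefore both $\rho_x$, nonconstant. So (6) has degree two and has no other root. This identifies $G$, and (2) gives $c$. Q.E.D.

### Preliminaries for Theorems 3 and 4

Let $\mathcal G$ be the group of invertible complex $K\times K$ matrices whose columns sum to one. Write $[a]=a/\mathbf 1^Ta$.

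Call a point of an affine space defined over $\mathbb Q$ *generic* if its free coordinates are algebraically independent over $\mathbb Q$. Almost every $c$ is generic. We use three standard facts.

- A dominant rational map defined over $\mathbb Q$ sends generic points to generic points.
- If a rational map defined over $\mathbb Q$ has an injective differential somewhere, then its fiber through every generic point is finite.
- If a system of polynomial equations and inequations over a subfield $\mathbb F\subseteq\mathbb C$ has finitely many complex solutions, then these are algebraic over $\mathbb F$.

Suppose that $C_x$ has rank $K$, and that a competing model has $C_x'=HC_x$ with $H\in\mathcal G$. Let $\omega$ and $\omega'$ be the experimental type distributions in the two models. They give the same $r_x$ exactly when

$$H^T\big(\omega'/He\big)=\omega/e\tag{7}$$

holds at $e=e_x$. Solutions of (7) are always required to have no zero entry in $He$. The equation depends on $e$ only through $[e]$. Its linearization at $(H,\omega')=(I,\omega)$ is

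$$\omega_u(\dot He)_u=e_u\dot\omega_u+e_u^2\sum_v\dot H_{vu}\,\omega_v/e_v\quad(u=1,\dots,K),\qquad \mathbf 1^T\dot H=0.\tag{8}$$

**Lemma 1** *Let $m,n\ge K$ and let $c$ be generic. Then $\big(([c_{xy}]),(e_x)\big)$ is generic, and so is $\big(([c_{xy}]),([e_x]),\pi\big)$.*

*Proof.* It suffices to show that both maps are dominant. Take directions $[c_{xy}]$ and vectors $e_x$ in general position. Since $n\ge K$, we can write $e_x=\sum_yt_{xy}[c_{xy}]$ with all $t_{xy}\neq0$. Then $c_{xy}=t_{xy}[c_{xy}]$ is a preimage under the first map. For the second, first write $\pi=\sum_xt_x[e_x]$ with all $t_x\ne0$, using $m\ge K$. Q.E.D.

**Lemma 2** *Let $H\in\mathcal G$, and let $\omega$ have no zero entry. If (7) holds identically in $e$, then $H$ is a permutation matrix and $\omega'=H\omega$.*

*Proof.* The right side has a pole along each of the $K$ coordinate hyperplanes. The left side can have poles only along the $K$ hyperplanes $(He)_u=0$. Hence the rows of $H$ are multiples of distinct unit vectors. The column sums force each multiple to be one, and (7) then gives $\omega'=H\omega$. Q.E.D.

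**Lemma 3** *Let $m,n\ge K$ and let $c$ be generic. Only finitely many $H\in\mathcal G$ satisfy*

$$H^T(H\pi/He_x)=\pi/e_x\quad\text{for all }x.\tag{9}$$

*If $m>K$, they are all permutation matrices.*

*Proof.* Treat $G\in\mathcal G$ and $\omega,e_1,\dots,e_K$ as free variables, and consider the map

$$(G,\omega,e_1,\dots,e_K)\longmapsto\Big(G\omega,\ \big(Ge_x,\;G^{-T}(\omega/e_x)\big)_{x\le K}\Big).$$

Its fiber through a point consists of the points $(GH^{-1},H\omega,He_1,\dots,He_K)$ for which (7) holds at $e_1,\dots,e_K$ with $\omega'=H\omega$. The kernel of its differential is given by (8) with $\dot\omega=\dot H\omega$.

Evaluate at $\omega\propto\mathbf 1$ and $e_x\propto\mathbf 1+(t-1)\delta_x$, where $t>0$ and $t\ne1$. For $u\ne x$, equation (8) becomes

$$(t-1)\dot H_{ux}=(t^{-1}-1)\dot H_{xu}.$$

Thus $\dot H_{xu}=-t\dot H_{ux}$. Exchanging $u$ and $x$ gives $\dot H_{xu}=t^2\dot H_{xu}$, so the off-diagonal entries vanish. The column sums then give $\dot H=0$.

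The differential is therefore injective at these points. By Lemma 1, the first $K$ equations of (9) have finitely many solutions, all algebraic over $\mathbb F=\mathbb Q(\pi,[e_1],\dots,[e_K])$.

If $m>K$, the free coordinates of $[e_{K+1}]$ are algebraically independent over $\mathbb F$. A solution that also satisfies the equation for arm $K+1$ must then satisfy (7) identically in $e$. Lemma 2 completes the proof. Q.E.D.

**Proof of Theorem 3:** Let $c$ be generic and $G$ invertible. Then Assumption 5 holds, so every competitor $(c',G')$ has $G'$ invertible. It satisfies $c'_{xy}=Hc_{xy}$ with $H=G'^{-1}G$, and $H$ solves (9). Lemma 3 gives (a) for $m>K$, as well as the finiteness in (b).

Next let $m=K=2$, and put $t_x=p_x(2)/p_x(1)$. A matrix $GDG^{-1}$, with $D$ now arbitrary, belongs to $\mathcal N$ exactly when

$$D_{12}\pi_2(t_x-1)+D_{21}\pi_1(t_x^{-1}-1)=0$$

for both arms. For generic $c$, the two values of $t_x$ differ from each other and from one. So $D$ must be diagonal, and Theorem 2(b) applies.

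For the failure of identification in (b), put $\Pi=\mathbf 1\mathbf 1^T/K$, $\xi_x=(I-\Pi)\delta_x$, and

$$e_x(t)=\frac{\mathbf 1+(t-1)\delta_x}{K(t+K-1)},\qquad G(t)=\Pi+\epsilon\,\frac{t+K-1}{t-1}(I-\Pi).$$

Then $\pi=\mathbf 1/K$, and direct calculation gives

$$G(t)e_x(t)=\frac{\mathbf 1}{K^2}+\frac{\epsilon}{K}\xi_x,$$

$$G(t)^{-T}\big(\pi/e_x(t)\big)=\frac{(t+K-1)(t^{-1}+K-1)}{K}\mathbf 1-\frac{(t-1)^2}{\epsilon t}\xi_x .$$

Both expressions are unchanged when $t$ is replaced by $1/t$. Fix $\epsilon>0$ so small that $G(2)$ and $G(\frac12)$ have positive entries.

Consider the real map $(G,e)\mapsto\big(Ge_x,G^{-T}(\pi/e_x)\big)_x$, where $\pi=\sum_xe_x$ has total mass one. It takes values in the manifold of pairs $(\bar e,\rho)$ with $\sum_x\mathbf 1^T\bar e_x=1$ and $\rho_x^T\bar e_x=1$ for every $x$. Domain and target both have dimension $2K^2-K-1$. By the calculation in Lemma 3, the map is a local diffeomorphism at the two points $t=2$ and $t=\frac12$, which have the same image.

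Hence every $(G,e)$ near the first point has a partner $(G',e')$ near the second. For $c_{xy}$ near $e_x(2)/n$, put $c'_{xy}=G'^{-1}Gc_{xy}$. This vector is near $e_x(\frac12)/n$ and is therefore positive. The two models have the same $\bar C_x$ and $r_x$. At $t=2$ each type favors one arm, while at $t=\frac12$ each type avoids one arm. For $K\ge3$ these models are not relabelings of each other, and neither are nearby ones.

For (c), the map $(c,G)\mapsto((\bar C_x),(r_x))$ has constant rank near almost every point. The directions that fix every $\bar C_x$ form a space of dimension $K(K-1)$. Along them, $\dot r_x$ lies in the row space of $\bar C_x$ and sums to zero. Fixing every $r_x$ thus imposes at most $m(K-1)<K(K-1)$ linear conditions. The constant rank theorem gives a curve of models with the same data. Along it $c$ varies, because $c$ and the $\bar C_x$ determine $G$. Q.E.D.

### Spanning trees and unrestricted dependence

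The next proofs borrow three ideas. Gupta et al. (2016) couple two families of matrix factorizations through a linear system in order to learn mixtures of Markov chains. Specializing a generic matrix to disjoint spanning trees is a device from rigidity theory (Whiteley, 1988). So is the passage from redundant local uniqueness to global uniqueness (Tanigawa, 2015).

We use the matroid union theorem of Nash-Williams and Edmonds (Oxley, 2011, Section 11.3). In a graph with edge set $E$, the unions of $K$ forests are the independent sets of a matroid of rank

$$\min_{F\subseteq E}\big\{|E\setminus F|+K\operatorname{rk}(F)\big\},\tag{10}$$

where $\operatorname{rk}(F)$ is the size of a largest forest in $F$.

**Lemma 4** *Let $m\ge d$, and let $\mathcal I$ be any set of $d$ arms. There are unit vectors $c_{xy}$, and unit vectors $e_x=\delta_{u(x)}$ for $x\in\mathcal I$, such that every type occurs as some $u(x)$ and the system*

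$$(\alpha_x-\beta_y)^Tc_{xy}=0\quad(\text{all }x,y),\qquad \alpha_x^Te_x=0\quad(x\in\mathcal I)\tag{11}$$

*in $\alpha_x,\beta_y\in\mathbb C^K$ has only the zero solution. Consequently, (11) has only the zero solution for generic directions $[c_{xy}],[e_x]$.*

*Proof.* In a complete bipartite graph, a uniformly random spanning tree contains each edge with probability $\operatorname{rk}(E)/|E|$. It contains at most $\operatorname{rk}(F)$ edges of $F$. Hence $\operatorname{rk}(F)\ge|F|\operatorname{rk}(E)/|E|$, and (10) equals $\min\{|E|,K\operatorname{rk}(E)\}$.

For the graph joining the $m$ arms to the $n$ outcome values, this rank is $K(m+n)-d$. Add a vertex $*$ joined to every arm. Since $m\ge d$, the rank becomes $K(m+n)$. A basis of the smaller matroid therefore extends to a basis of the larger one by exactly $d$ edges at $*$. By symmetry, we may take these to end in $\mathcal I$.

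The extended basis is a union of $K$ forests with $K(m+n)$ edges on $m+n+1$ vertices. So it consists of $K$ disjoint spanning trees. Assign $\delta_u$ to the edges of tree $u$, reading edge $xy$ as $c_{xy}$ and edge $x*$ as $e_x$. Assign arbitrary unit vectors to the unused edges. Each tree has an edge at $*$. With $\beta_*=0$, system (11) makes the $u$th coordinate constant along tree $u$, and hence zero. Q.E.D.

For a set $\mathcal I$ of arms, consider the following system in $H_x,J_y\in\mathcal G$ and $\omega'\in\mathbb C^K$:

$$H_xc_{xy}=J_yc_{xy}\quad(\text{all }x,y),\qquad H_x^T(\omega'/H_xe_x)=\omega/e_x\quad(x\in\mathcal I).\tag{12}$$

In the next lemma, $e_x$ is a separate variable and is not tied to the $c_{xy}$.

**Lemma 5** *System (12) has finitely many solutions in each of the following cases:*

*(i) $|\mathcal I|=d+1$, and $\big(([c_{xy}]),([e_x])_{x\in\mathcal I},\omega\big)$ is generic;*

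*(ii) $|\mathcal I|=m=d$, the point $\big(([c_{xy}]),(e_x)\big)$ is generic, and we impose $\omega=\sum_xe_x$ and $\omega'=\sum_xH_xe_x$.*

*Proof.* For $B_x,A_y\in\mathcal G$, consider the map

$$(B,A,c,e,\omega)\longmapsto\Big((B_xc_{xy},\,A_yc_{xy})_{x,y},\ \big(B_xe_x,\,B_x^{-T}(\omega/e_x)\big)_{x\in\mathcal I}\Big),$$

with $\omega=\sum_xe_x$ substituted in case (ii). The points of a fiber correspond to the solutions of (12), through $B'_x=B_xH_x^{-1}$ and $A'_y=A_yJ_y^{-1}$. It therefore suffices to find one point at which the differential is injective. Its kernel is given by $(\dot H_x-\dot J_y)c_{xy}=0$, zero column sums for all $\dot H_x,\dot J_y$, and (8) for each $x\in\mathcal I$.

Apply Lemma 4 to $d$ arms of $\mathcal I$. Take its vectors $c_{xy}$, and put $e_x=\delta_{u(x)}+\epsilon\mathbf 1$ on those arms. In case (i), take $\omega=\mathbf 1$, and take $e_x=\mathbf 1$ on the remaining arm of $\mathcal I$. In both cases, $\omega$ has a strictly positive limit as $\epsilon\to0$.

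On the $d$ chosen arms, keep only the equations (8) with $u\ne u(x)$. The coefficients on their right sides are $O(\epsilon)$. In the limit they say that $(\dot H_x\delta_{u(x)})_u=0$ for $u\ne u(x)$. The column sums then give $\dot H_x\delta_{u(x)}=0$.

So for each $j$, the $j$th rows of the matrices $\dot H_x,\dot J_y$ solve (11), and they all vanish. In case (i), the remaining arm gives $\dot\omega=0$. In case (ii), $\dot\omega=\sum_x\dot H_xe_x=0$. The limiting linear system thus has only the zero solution, and the same is true for small $\epsilon>0$. Q.E.D.

**Proof of Theorem 4:** Take $c$ generic, or $(c,\omega)$ generic when $\omega$ is unknown. Note that $m\ge d$ implies $m>K$.

*Step 1: finiteness.* Let $m\ge d$, let all $B_x,A_y$ be invertible, and let $(c',B',A')$ be any competitor. The matrices $B'_xC'_x=B_xC_x$ and $A'_yC'^y=A_yC^y$ have rank $K$, so $B'_x$ and $A'_y$ are invertible. Put $H_x=B_x'^{-1}B_x$ and $J_y=A_y'^{-1}A_y$. Then

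$$c'_{xy}=H_xc_{xy}=J_yc_{xy},$$

and (12) holds for all arms. Lemmas 1 and 5(ii) prove (b). Lemmas 1 and 5(i) prove its counterpart for unknown $\omega$.

*Step 2: uniqueness when $\omega=\pi$ and $m>d$.* Let $\mathbb F=\mathbb Q\big(([c_{xy}]),([e_x]),\pi\big)$. By Lemmas 1 and 5(i), the matrices $H_x$ and the vector $\pi'$ are algebraic over $\mathbb F$.

Let $t_x=\Pr(X=x)$, so that $e_x=t_x[e_x]$. The vector $t$ lies in the affine space

$$T=\Big\{\tau\in\mathbb C^m:\ \sum_x\tau_x[e_x]=\pi\Big\},$$

which has dimension $m-K$. By Lemma 1, the transcendence degree of $t$ over $\mathbb F$ is

$$(mK-1)-(m+1)(K-1)=m-K.$$

The equation $\sum_x\tau_xH_x[e_x]=\pi'$ holds at $\tau=t$, and its coefficients are algebraic over $\mathbb F$. It therefore holds on all of $T$.

It follows that every linear relation among the $e_x$ also holds among the $H_xe_x$. So there is a single matrix $H$ with $He_x=H_xe_x$ for all $x$. Corresponding rows of $H_x-H$ and $J_y-H$ now solve (11), and Lemma 4 gives $H_x=H$ for all $x$. Thus $\pi'=H\pi$ and $H$ solves (9). By Lemma 3, $H$ is a permutation matrix. This proves (a).

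*Step 3: uniqueness when $\omega$ is unknown and $m>d+1$.* Fix an arm $x$, and apply Lemma 5(i) to $d+1$ other arms. Then $H_x$ and $\omega'$ are algebraic over a field over which the free coordinates of $[e_x]$ are algebraically independent. So the equation for arm $x$ holds identically in $e$.

By Lemma 2, $H_x$ is a permutation matrix and $\omega'=H_x\omega$. The entries of $\omega$ are distinct, so the permutation is the same for every arm.

*Step 4: a curve of causal models.* The space $\mathcal S$ is the intersection of subspaces of $\mathbb R^{m\times n}$ of dimensions $mK$ and $n\min\{m,K\}$. It contains the $K$ linearly independent true tables. Hence $\dim\mathcal S\ge d$ if $m\ge K$, and $\dim\mathcal S=mK>m$ if $m\le K$.

The map $c\mapsto\big(f_{X,Y},(R_x),(L_y),(r_x)\big)$ has constant rank near a generic point. Perturb the $K$ tables by elements of $\mathcal S$ that sum to zero. These directions form a space of dimension $(K-1)\dim\mathcal S$, and they fix $f_{X,Y}$, $R_x$ and $L_y$. Along them, $\dot r_x$ lies in $R_x$ and sums to zero, so fixing every $r_x$ imposes at most $m(K-1)$ conditions.

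If $m<d$, then $\dim\mathcal S>m$, and the constant rank theorem gives a nonconstant curve of models $c'$ through $c$ with the same image. Without the experiment, no conditions on $r_x$ are imposed and such a curve always exists.

An unknown $\omega$ adds $K-1$ directions, so in that case $m\le d$ suffices. The causal model must vary along the resulting curve, because $c$ and $r_x$ determine $\omega$.

*Step 5: reports for these models.* For $c'$ on the curve, let $+$ denote the Moore–Penrose inverse and put

$$B'_x=B_x+B_x(C_x-C'_x)(C'_x)^+,\qquad A'_y=A_y+A_y(C^y-C'^y)(C'^y)^+ .$$

The row spaces agree, so $B'_xC'_x=B_xC_x$ and $A'_yC'^y=A_yC^y$. The columns of $B'_x$ and $A'_y$ sum to one because $f_{X,Y}$ is unchanged.

Write $b_{xu}$ and $a_{yu}$ for the columns of $B_x$ and $A_y$, and $Q_{xyu}$ for the matrix $f_{Z,W|Y,X,U}(\cdot,\cdot\mid y,x,u)$. Define

$$Q'_{xyu}=Q_{xyu}+b'_{xu}a_{yu}'^{\,T}-b_{xu}a_{yu}^T+E_{xy},$$

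where $E_{xy}$ is the unique matrix for which $\sum_u(c'_{xy})_uQ'_{xyu}=\sum_u(c_{xy})_uQ_{xyu}$.

The identities for $B'_x$ and $A'_y$ show that $E_{xy}$ has zero row and column sums. So $Q'_{xyu}$ has margins $b'_{xu}$ and $a'_{yu}$, as Assumption 6 requires. As $c'\to c$ we have $Q'\to Q>0$, so $Q'$ is a probability kernel for $c'$ near $c$. The resulting model has the same $f_{W,Y,Z,X}$, which proves (c). Q.E.D.
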